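# Conversational Contextual Bandit: Horizon-Free Regret and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In conversational contextual bandit, a recommender system learns a user's preference from rewards on arms and from occasional questions about key-terms. However, the known regret bounds for this model, starting with the $O(d\sqrt T\log T)$ bound of ConUCB, keep growing with the horizon $T$ even when the offered arms are easy to tell apart. We determine the minimax regret up to universal constants, jointly in the dimension $d$, the horizon $T$, the reward gap $\Delta$ and the conversation rate. Let $\nu\in[0,1]$ be the conversation rate discounted by how well the key-terms cover the feature space, and let $L\asymp\log(2/\nu)$. The minimax regret grows as $d\sqrt{T\min\{L,\log(2T/d^2)\}}$ at first, then grows logarithmically, and for $\nu>0$ levels off at

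$$\frac d\Delta\,\min\Big\{L,\log\frac2\Delta\Big\}\,(d+L).$$

We design an efficient algorithm, ConElim, that attains this whole curve without knowing $T$ or $\Delta$, against adaptively chosen contexts. For arbitrary conversation schedules, we also locate the threshold between bounded and logarithmic regret up to a constant factor.

## 1 Introduction

Contextual bandit algorithms learn which items to recommend by balancing exploration and exploitation. Exploration is costly, since the user is shown items that she may dislike. Zhang et al. [19] introduced conversational contextual bandit to reduce this cost. Their agent may also ask about key-terms, such as news categories, and their ConUCB algorithm has regret $O(d\sqrt T\log T)$. Later algorithms improve this bound when the key-terms span the feature space [12, 16].

These guarantees leave open how much exploration a conversation can replace. Consider a news service that asks one question every hundred rounds. The answers eventually reveal the user's preference, so the service should at some point stop exploring with articles. Relying on the answers alone would slow learning down a hundredfold. Exploring as usual would incur regret that grows forever.

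There are two difficulties in doing better: *(1) how to learn from adaptively chosen contexts without accumulating logarithmic factors, and (2) how much confidence to demand from arm-level feedback, given that later conversations will correct mistakes.*

ConElim addresses the first with least-squares predictors that forget old data at a controlled rate. It addresses the second by restarting these predictors from the conversational estimate at doubly exponentially spaced times. Our contributions are as follows.

- We prove a regret bound that holds for every gap and horizon, in expectation and with high probability. It improves the bound of ConUCB under any schedule. It is bounded in $T$ when $\nu$ and $\Delta$ are positive (Section 3.2).
- We prove a lower bound that matches it in expectation up to a universal constant. Even without conversations, this closes the logarithmic gap between the gap-dependent upper and lower bounds in [14] (Section 3.3).
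- For every schedule, we show that bounded regret requires, and is obtained with, on the order of $\log t/(\kappa\Delta^2)$ conversations by round $t$. Here $\kappa$ measures key-term coverage (Section 4).

## 2 Problem Formulation

We write $\log$ for the natural logarithm and $\lg$ for the binary one. A subscript $+$ denotes the positive part, and $\|x\|_V^2=x^\top Vx$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Throughout, $d\ge3$.

### 2.1 Contextual Bandit

The user has an unknown preference $\theta_*\in\mathbb R^d$ with $\|\theta_*\|\le1$. At round $t$, each arm $a$ in a finite set $\mathcal A$ has a unit contextual vector $x_{a,t}$, and a subset $\mathcal A_t$ is offered. Contexts and offered sets may depend on $\theta_*$ and on the past. The agent plays $a_t\in\mathcal A_t$ and receives $x_{a_t,t}^\top\theta_*+\eta_t$. Every noise term is 1-sub-Gaussian conditionally on everything that precedes it.

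Let $g_t=\max_{a\in\mathcal A_t}(x_{a,t}-x_{a_t,t})^\top\theta_*\in[0,2]$. For $\Delta\ge0$, define

$$R_\Delta(T)=\sum_{t=1}^Tg_t\,\mathbf 1\{g_t\ge\Delta\}.$$

This is a form of lenient regret [13], and $R_0(T)$ is the usual regret $R(T)$. An instance *has gap $\Delta$* if every offered arm is either optimal or at least $\Delta$ worse than optimal. In that case $R(T)=R_\Delta(T)$. Our upper bounds control $R_\Delta$ on all instances, so they need no gap assumption.

### 2.2 Conversational Contextual Bandit

As in [19], arms and key-terms are linked by nonnegative weights $w_{a,k}$ with $\sum_kw_{a,k}=1$. Key-term $k$ has the vector

$$\tilde x_{k,t}=\frac{\sum_aw_{a,k}x_{a,t}}{\sum_aw_{a,k}}.$$

Asking about $k$ returns $\tilde x_{k,t}^\top\theta_*$ plus noise. The *schedule* is a nondecreasing integer function with $0\le b(t)\le t$. At round $t$, the agent holds $b(t)-b(t-1)$ conversations after seeing the contexts and before playing.

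**Coverage.** The agent knows a number $\kappa\ge0$ such that, at every round, some distribution $p_t$ on key-terms satisfies

$$H_t:=\sum_kp_t(k)\,\tilde x_{k,t}\tilde x_{k,t}^\top\succeq\kappa I .$$

Taking traces gives $\kappa\le1/d$. The value $\kappa=0$ is always valid.

**Rate.** For a conversation rate $\beta\in[0,1]$, put

$$\nu=d\kappa\beta\in[0,1],\qquad L=\lceil\lg(2/\nu)\rceil ,$$

with $L=\infty$ if $\nu=0$.

**Minimax regret.** Let $R^*(T,\Delta)$ be the infimum, over algorithms, of the supremum of $\mathbb ER(T)$ over instances with coverage $\kappa$ and gap $\Delta$. The number of arms is unrestricted, and these algorithms may know $T$ and $\Delta$.

## 3 Algorithm & Theoretical Analysis

We first describe ConElim and then state matching upper and lower bounds. All proofs are in the Appendix.

### 3.1 ConElim Algorithm

The algorithm takes an integer $D\ge d$. We use $D=d$ for expected regret, and $D=d+\lceil\log(1/\sigma)\rceil$ for failure probability $\sigma$. For $\varepsilon\in(0,1]$, define

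$$h(\varepsilon)=\min\{L,\lg(2/\varepsilon)\}\ge1,\qquad \tau(\varepsilon)=\frac{dD\,h(\varepsilon)}{\varepsilon^2}.$$

The function $\tau$ is continuous and strictly decreasing, and $\tau(1)=dD$.

#### 3.1.1 Arm selection

The basic component is a *predictor*. Its inputs are an accuracy $\varepsilon\le1$, a level $\rho\ge d$, a lifetime of $n$ rounds, and a ball with center $\theta^0$ and radius $r$. It sets

$$s=\frac{\varepsilon^2}{10\rho},\qquad J=\Big\lceil\log_+\frac{40r^2}{\varepsilon^2}\Big\rceil,\qquad \hat\theta=\theta^0,\qquad V=\frac{\rho}{r^2}I .$$

A vector $x$ is *uncertain* if $x^\top V^{-1}x>s$. In each round, the predictor is *fed* at most one uncertain context $x$ together with its reward $y$. If it is fed, it computes $\omega=s/(x^\top V^{-1}x)<1$ and updates, in this order,

$$V\leftarrow V+\omega xx^\top,\qquad \hat\theta\leftarrow\hat\theta+\omega V^{-1}x\,(y-x^\top\hat\theta).\tag{1}$$

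At the end of every round, it forgets:

$$V\leftarrow(1-\gamma)V,\qquad \gamma=\frac Jn+\frac s{4d}\mathbf 1\{\text{fed in this round}\}.\tag{2}$$

We call the predictor *accurate* in a round if $\|\hat\theta-\theta_*\|_V^2\le10\rho$ at the start of that round. By Cauchy–Schwarz, an accurate predictor has error at most $\varepsilon$ on every vector that is not uncertain.

**Lemma 1.** *Suppose $n\ge4J$.*

*(a) The predictor is fed at most $70d\rho J/\varepsilon^2$ times.*

*(b) If $\|\theta^0-\theta_*\|\le r$, the expected number of rounds in which it is inaccurate is at most $4ne^{-3\rho}$.*

The level $\rho$ need not grow with $J$ or $n$. The second term of $\gamma$ offsets the noise that each observation adds. The first term makes the predictor recover from a failure even if the environment stops supplying uncertain vectors.

ConElim keeps one predictor for each *layer* $i\ge1$. For $m\ge0$, let

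$$\varepsilon_i=2^{-i},\qquad \tau_i=\tau(\varepsilon_i),\qquad \rho_m=2^mD,\qquad t_{i,m}=\tau_i\,2^{\rho_m-D}.$$

The times $t_{i,m}$ are integers. Layer $i$ is *active* at rounds $t>\tau_i$, and its *phase* $m$ consists of the rounds $t_{i,m}<t\le t_{i,m+1}$.

> **Algorithm 1: ConElim.** Input: $b(\cdot),\kappa,\beta,D$. For $t=1,2,\dots$:
>
> 1. If $t=t_{i,m}+1$, give layer $i$ a new predictor with accuracy $\varepsilon_i$, level $\rho_m$, lifetime $t_{i,m+1}-t_{i,m}$, and the ball (3) for time $t_{i,m}$ and level $\rho_m$.
> 2. Observe the contexts. In each conversation, ask about a key-term drawn from $p_t$.
> 3. Set $S_0=\mathcal A_t$. For each active layer $i=1,2,\dots$, with current estimate $\hat\theta$:
>    - If an arm of $S_{i-1}$ is uncertain for layer $i$, play it, feed it to layer $i$ only, and go to step 5.
>    - Otherwise set $S_i=\{a\in S_{i-1}:x_{a,t}^\top\hat\theta\ge\max_{a'\in S_{i-1}}x_{a',t}^\top\hat\theta-2\varepsilon_i\}$.
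> 4. Play any arm of the last set constructed.
> 5. Apply (2) in every active layer.

With rank-one updates of $V^{-1}$, arm selection takes $O(d^2|\mathcal A_t|\log(2t))$ time per round. Finding $p_t$ is a semidefinite program, which is solved only once if the key-term vectors are fixed.

#### 3.1.2 Key-term selection

Suppose $\kappa>0$. A conversation about $k\sim p_t$ with answer $\tilde y$ gives the unbiased estimate $H_t^{-1}\tilde x_{k,t}\tilde y$ of $\theta_*$. Let $\tilde\theta_n$ be the average of the first $n$ such estimates.

**Lemma 2.** *For $n\ge1$ and $r\in(0,1]$, we have $\mathbb P(\|\tilde\theta_n-\theta_*\|>r)\le5^de^{-\kappa nr^2/48}$.*

The ball for time $t$ and level $\rho\ge d$ is

$$(\theta^0,r)=\begin{cases}\big(\tilde\theta_{b(t)},\sqrt{240\rho/(\kappa b(t))}\big)&\text{if }\kappa b(t)>240\rho,\\ (0,1)&\text{otherwise.}\end{cases}\tag{3}$$

It misses $\theta_*$ with probability at most $5^de^{-5\rho}\le e^{-3\rho}$. Its radius is deterministic, and hence so is the value $J_{i,m}$ of $J$ in phase $m$ of layer $i$.

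### 3.2 Regret Upper Bound of ConElim

The next lemma holds for every schedule and every input $\beta$.

**Lemma 3.** *Each round $t$ can be assigned a layer $i_t$ such that $g_t\le8\varepsilon_{i_t}$ and, for all $i$ and $T$,*

$$\#\{t\le T:i_t=i\}\le\tau_i+B_i+70\,d\,4^i\sum_{m:\,t_{i,m}<T}\rho_mJ_{i,m}.$$

*Here $B_i\ge0$ is a random variable with $\mathbb EB_i\le10\tau_ie^{-D}$.*

For $T\ge dD$, let $\varepsilon_*$ solve $\tau(\varepsilon_*)=T$. Define

$$F(T,\varepsilon)=\frac{d\,h(\varepsilon)}{\varepsilon}\Big(D+\min\Big\{L,\lg_+\frac T{\tau(\varepsilon)}\Big\}\Big),\qquad \Psi(T,\Delta)=F\big(T,\max\{\Delta,\varepsilon_*\}\big).$$

**Theorem 4.** *Let $T\ge dD$ and $\Delta\in[0,1]$, and suppose $b(t)\ge\beta t-d^2$ for all $t\le T$. Then ConElim satisfies*

$$\mathbb ER_\Delta(T)\lesssim\Psi(T,\Delta).$$

*Moreover, $R_\Delta(T)\lesssim\Psi(T,\Delta)$ with probability at least $1-e^{-D}$.*

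To read the bound at $\Delta=0$, note that $T/(dD)=h(\varepsilon_*)/\varepsilon_*^2$ lies between $\varepsilon_*^{-2}$ and $2\varepsilon_*^{-3}$. Therefore

$$\Psi(T,0)=T\varepsilon_*\asymp\sqrt{dDT\min\{L,\lg(2T/(dD))\}}.$$

The choice $\beta=0$ is valid for every schedule. So with no coverage assumption, $R(T)\lesssim\sqrt{dT(d+\log(1/\sigma))\log T}$ with probability $1-\sigma$. The bound of ConUCB [19, Theorem 4] is of order $d\sqrt{T\log(T/\sigma)\log T}$.

### 3.3 Regret Lower Bound

**Theorem 5.** *Let $D=d$, $T\ge d^2$ and $\Delta\in[0,2^{-8}]$, and suppose $b(t)\le\beta t$ for all $t$. Then*

$$R^*(T,\Delta)\gtrsim\Psi(T,\Delta).$$

*In particular, $R^*(T,\Delta)\asymp\Psi(T,\Delta)$ when $b(t)=\lfloor\beta t\rfloor$.*

The hard instances have Gaussian noise, and their contexts are fixed before the interaction starts. The table compares the result with earlier bounds. In the bound from [16], $\kappa$ is the coverage of that algorithm's own sampling distribution.

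| Regime | Earlier bounds | Minimax regret, up to constants |
|---|---|---|
| $\Delta=0$ | $O(d\sqrt T\log T)$ [19]; $O(d\sqrt{T\log T/\nu})$ [16] | $d\sqrt{T\min\{L,\log(2T/d^2)\}}$ |
| $\Delta>0$, $\nu>0$, $T\ge2^L\tau(\Delta)$ | $O(d^2\log^2T/\Delta)$, ignoring conversations [14] | $\frac d\Delta\min\{L,\log\frac2\Delta\}\,(d+L)$ |
| $\Delta>0$, $\nu=0$, $T\ge\tau(\Delta)$ | $\Omega(d^2/\Delta)$ and $O(d^2\log^2T/\Delta)$ [14] | $\frac d\Delta\log\frac2\Delta\,\big(d+\log\frac T{\tau(\Delta)}\big)$ |

The formula has a simple reading. There are about $h(\Delta)$ scales of $\theta_*$ that affect decisions and that conversations do not resolve in time. Each scale costs $d^2/\Delta$ to learn, plus $d/\Delta$ for each bit of confidence. No more than $O(L)$ bits are needed, because later conversations correct the remaining errors.

## 4 Extension of Algorithm

**Arbitrary schedules.** The experiments in [19] use logarithmic schedules, which turn out to be the critical case. For any schedule, let

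$$Q=\liminf_{t\to\infty}\frac{b(t)}{\log t}\in[0,\infty],\qquad G=\frac1{\Delta^2(1+\kappa Q)},$$

where $\kappa Q=0$ if $\kappa=0$.

**Theorem 6.** *Let $\Delta\in(0,2^{-8}]$, and run ConElim with $D=d$ and any input $\beta$.*

*(a) If $G<10^{-6}$, then $\mathbb ER_\Delta(T)$ is bounded uniformly over $T$ and over instances.*

*(b) If $G\ge2^9$, then*

$$\limsup_{T\to\infty}\frac{R^*(T,\Delta)}{\log T}\asymp\frac d\Delta\log G,$$

*and ConElim attains the upper bound.*

Thus bounded regret is possible when $\kappa Q\Delta^2>10^6$ and impossible when $\kappa Q\Delta^2\le2^{-10}$. If $\kappa>0$, every schedule with $b(t)/\log t\to\infty$ gives bounded regret for all gaps at once.

**Frequent conversations.** Liu et al. [12] obtain $O(\sqrt{dT\log T})$ regret by making the smallest eigenvalue of the information matrix grow at a rate that does not decay with $d$. This corresponds to $\nu\asymp d$, which is outside the range allowed by $b(t)\le t$. In that regime, Lemma 2 alone removes the logarithm from the expected regret.

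**Theorem 7.** *Drop the restriction $b(t)\le t$, and let $b(t)=\lfloor\beta t\rfloor$ with $\nu=d\kappa\beta\ge1$. Playing the arm that maximizes $x_{a,t}^\top\tilde\theta_{b(t)}$ gives*

$$\mathbb ER_\Delta(T)\lesssim\min\big\{d\sqrt{T/\nu},\ d^2/(\nu\Delta)\big\}.$$

## 5 Related Work

Our work is connected to three lines of research.

**Contextual bandit algorithms.** Without conversations or a gap, the rate $d\sqrt{T\log T}$ is known from the lower bound of Li et al. [11] and the upper bound of Zhang [17]. We claim no novelty for that rate.

With a gap, the closest results are those of Oh and Lee [14], shown in the table. Zhang et al. [18] learn only from uncertain samples and obtain high-probability bounds that do not depend on $T$. Converting these to expected regret brings the dependence back. Hao et al. [7] obtain bounded regret when contexts are stochastic and the optimal arms span the space.

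Several of our tools are borrowed:

- Layered elimination comes from [2, 3], and varying the confidence level from [11].
- Weighting samples by their uncertainty appears in [8], and forgetting factors in [6, 15]. Here forgetting is used in a stationary problem, to control the confidence radius.
- Lemma 1 uses a one-step form of the method of mixtures [1]. The estimator in Lemma 2 is the one used in bandit linear optimization [4].
- Our hard instances build on the geometrically growing contexts of [11]. The Gaussian-mixture comparison in Lemma 8(a) is taken from [14].

**Conversational bandits.** Zhang et al. [19] introduced the model. Wang et al. [16] proposed sampling key-terms from a spanning set, and we follow this idea. Liu et al. [12] use perturbed key-terms or adaptively scheduled conversations. Zou et al. [20] treat generalized linear rewards with hybrid feedback. The bounds in these papers grow at least as $\sqrt T$.

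**Bandits with free observations.** Degenne et al. [5] study non-contextual bandits with free observations at rate $\beta$. They obtain bounded regret of order $\log(1/\beta)/\Delta$ per arm, up to iterated logarithms. Their doubly exponential epochs inspired our phases. In the contextual problem, the dependence on the rate can be as large as $\log^2(1/\beta)$, because the same cost recurs at many scales. Hou et al. [9] find phase transitions in multi-armed bandits when a logarithmic free budget is available before the first round.

## 6 Conclusion

We determined the minimax regret of conversational contextual bandit with a linear schedule, jointly in the dimension, horizon, gap and conversation rate. One efficient algorithm attains it for all gaps and horizons. For general schedules, we located the threshold for bounded regret.

The result is theoretical, and its constants are large. The lower bound is a worst case over key-term sets with a given coverage, and its $d^2$ term uses exponentially many arms. We do not claim that the dependence on the failure probability is optimal. Sharp bounds for few arms, or for key-terms that cover some directions much better than others, are not addressed here.

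## 7 Appendix

**Proof of Lemma 1.** Index the predictor's rounds by $t=1,\dots,n$. Let $V_t$ and $\hat\theta_t$ be its state at the start of round $t$. Let $s_t=s$ if it is fed in round $t$, and $s_t=0$ otherwise. Then $\gamma_t=J/n+s_t/(4d)\le1/2$, and $s\le1/30$.

(a) Let $N$ be the number of rounds in which the predictor is fed, and let $A=\max\{d\rho/r^2,4d/s\}$. An update adds at most 1 to the trace of $V$, and $(1-\frac s{4d})(A+1)\le A$. By induction, $\operatorname{tr}V_t\le A$ for all $t$. The AM–GM inequality then gives

$$\log\frac{\det V_{n+1}}{\det V_1}\le d\log_+\frac{4r^2}{s\rho}\le dJ .$$

Each update (1) multiplies the determinant by $1+s$. Since $\log(1+s)\ge0.95s$ and $\log(1-\gamma_t)\ge-2\gamma_t$,

$$\log\frac{\det V_{n+1}}{\det V_1}\ge0.95Ns-2d\Big(J+\frac{Ns}{4d}\Big)=0.45Ns-2dJ.$$

Hence $Ns\le7dJ$, which proves (a). It also follows that $\sum_t\gamma_t\le3J$.

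(b) Let $Z_t=\|\hat\theta_t-\theta_*\|_{V_t}^2$, so that $Z_1\le\rho$. If $J=0$, the state never changes and the claim holds. Assume $J\ge1$.

Consider a round in which the predictor is fed $x$ with reward $x^\top\theta_*+\eta$. Put

$$f=\hat\theta_t-\theta_*,\qquad u=\sqrt\omega\,x,\qquad \xi=\sqrt\omega\,\eta,\qquad \alpha=u^\top f,\qquad V^+=V_t+uu^\top.$$

The new error is $f^+=f+(V^+)^{-1}u(\xi-\alpha)$, and $u^\top(V^+)^{-1}u=s/(1+s)$. Therefore $Z^+:=\|f^+\|_{V^+}^2$ satisfies

$$Z^+-Z_t=\alpha^2+2\alpha(\xi-\alpha)+\frac s{1+s}(\xi-\alpha)^2=\xi^2-\frac{(\xi-\alpha)^2}{1+s}.$$

Integrating over an auxiliary variable $\zeta\sim\mathcal N(\alpha,s)$ gives the identity

$$e^{(Z^+-Z_t)/2}=\sqrt{1+s}\;\mathbb E_\zeta\,e^{\zeta\xi-\zeta^2/2}.$$

Let $\mathbb E_t$ condition on everything up to and including the choice of the arm. Since $\omega<1$, the variable $\xi$ is conditionally 1-sub-Gaussian. By Fubini's theorem, $\mathbb E_te^{Z^+/2}\le e^{(Z_t+s_t)/2}$. This also holds in a round without an update, where we set $Z^+=Z_t$.

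Put $Y_t=e^{Z_t/2}$. We have $Z_{t+1}=(1-\gamma_t)Z^+$ and $s_t/2\le2d\gamma_t$. Jensen's inequality and the weighted AM–GM inequality give

$$\mathbb E_tY_{t+1}\le\big(Y_te^{s_t/2}\big)^{1-\gamma_t}\le Y_t^{1-\gamma_t}\,(e^{2d})^{\gamma_t}\le(1-\gamma_t)Y_t+\gamma_te^{2d}.$$

In particular, every $Y_t$ is integrable. Take expectations, sum over $t$, and use $\gamma_t\ge J/n$:

$$\frac Jn\sum_{t=1}^n\mathbb EY_t\le e^{\rho/2}+3Je^{2d}\le4Je^{2\rho}.$$

An inaccurate round has $Y_t>e^{5\rho}$, so Markov's inequality proves (b). ∎

**Proof of Lemma 2.** Fix a unit vector $v$. Consider one conversation, conditionally on everything before the key-term $k$ is drawn. Put $\alpha=v^\top H_t^{-1}\tilde x_{k,t}$ and $\mu=\tilde x_{k,t}^\top\theta_*$. Then

$$|\alpha|\le1/\kappa,\qquad |\mu|\le1,\qquad \mathbb E\alpha^2=v^\top H_t^{-1}v\le1/\kappa,\qquad \mathbb E\alpha\mu=v^\top\theta_*.$$

For $0<\lambda\le\kappa/2$, the variable $u=\lambda\alpha\mu+\lambda^2\alpha^2/2$ satisfies $|u|\le\frac54|\lambda\alpha|\le1$. Sub-Gaussianity and the inequality $e^u\le1+u+u^2$ give

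$$\mathbb Ee^{\lambda\alpha\tilde y}\le\mathbb Ee^u\le\exp\big(\lambda v^\top\theta_*+3\lambda^2/\kappa\big).$$

Iterate over the $n$ conversations and take $\lambda=\kappa r/12$. The Chernoff bound gives

$$\mathbb P\big(v^\top(\tilde\theta_n-\theta_*)>r/2\big)\le e^{-\kappa nr^2/48}.$$

The unit sphere has a $\frac12$-net of size at most $5^d$. The norm of any vector is at most twice its largest inner product with this net. A union bound finishes the proof. ∎

**Proof of Lemma 3.** The length $n$ of phase $m$ of layer $i$ satisfies $\tau_i\le n\le\tau_i4^{\rho_m}$. Since $r\le1$, we have $J_{i,m}\le2i+4$. Thus $n\ge9\cdot4^i\ge4J_{i,m}$, and Lemma 1 applies.

Let $B_i$ be the total number of rounds in which layer $i$ is active and inaccurate. Apply Lemma 1(b) conditionally on the history at the start of each phase. If the ball (3) misses $\theta_*$, count the whole phase instead. This gives

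$$\mathbb EB_i\le\sum_m5\tau_i4^{\rho_m}e^{-3\rho_m}\le5\tau_i\sum_me^{-\rho_m}\le10\tau_ie^{-D}.$$

Let $i_t$ be the first layer that is inactive, inaccurate or fed in round $t$. Layer $i$ is inactive in $\tau_i$ rounds, and Lemma 1(a) bounds the number of rounds in which it is fed. This proves the counting bound.

Each layer $j<i_t$ is accurate and finds no uncertain arm in $S_{j-1}$. It therefore estimates every arm of $S_{j-1}$ within $\varepsilon_j$. By induction on $j$, an optimal arm remains in $S_j$, and every arm of $S_j$ is within $4\varepsilon_j$ of optimal. The played arm lies in $S_{i_t-1}$, so $g_t\le8\varepsilon_{i_t}$ when $i_t\ge2$. When $i_t=1$, this follows from $g_t\le2$. ∎

**Proof of Theorem 4.** Write $h_i=h(\varepsilon_i)=\min\{L,i+1\}$.

*Step 1: one layer.* Consider a phase with $t:=t_{i,m}<T$. We always have $J_{i,m}\le3(i+1)$.

Suppose $\nu>0$. Since $\kappa d^2\le d\le\rho_m$, the assumption on $b$ gives $\kappa\beta t\le\kappa b(t)+\rho_m$. In both cases of (3), it follows that $r^2\le241\rho_m/(\kappa\beta t)$. Now use

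$$\kappa\beta t=\nu Dh_i4^i2^{\rho_m-D},\qquad m\le\frac{\rho_m-D}3,\qquad \frac1\nu\le2^{L-1}.$$

These give

$$\log\frac{40r^2}{\varepsilon_i^2}\le\log\Big(9640\cdot2^{L-1}\cdot2^{-2(\rho_m-D)/3}\Big)\le10L-\frac{\rho_m-D}3.$$

Hence $J_{i,m}\le10h_i$, and $J_{i,m}=0$ once $\rho_m-D\ge30L$. Both conclusions also hold when $\nu=0$.

The condition $t_{i,m}<T$ means $\rho_m-D<\lg(T/\tau_i)$. Because the levels $\rho_m$ double,

$$\sum_{m:\,t_{i,m}<T}\rho_mJ_{i,m}\le20h_i\big(D+30\min\{L,\lg_+(T/\tau_i)\}\big).$$

Also $\varepsilon_i\tau_i\le F(T,\varepsilon_i)$. Lemma 3 therefore gives

$$\sum_{t\le T:\,i_t=i}g_t\lesssim F(T,\varepsilon_i)+\varepsilon_iB_i,\qquad \mathbb E[\varepsilon_iB_i]\le10e^{-D}F(T,\varepsilon_i).\tag{4}$$

*Step 2: summing over layers.* Let $\varepsilon=\max\{\Delta,\varepsilon_*\}$. Rounds with $\Delta\le g_t<\varepsilon$ exist only if $\varepsilon=\varepsilon_*$. They then contribute at most $T\varepsilon_*=F(T,\varepsilon)$.

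Every other round counted in $R_\Delta$ is assigned to a layer with $\chi_i:=8\varepsilon_i/\varepsilon\ge1$. For such a layer,

$$h_i\le h(\varepsilon/8)\le4h(\varepsilon),\qquad h(\varepsilon)\le h_i+\lg\chi_i\le2\chi_ih_i.$$

The second inequality implies $\tau(\varepsilon)/\tau_i\le\chi_i^3$. Using $D\ge3$, we obtain

$$F(T,\varepsilon_i)\le32\,\frac{1+\lg\chi_i}{\chi_i}\,F(T,\varepsilon).$$

Each interval $[2^j,2^{j+1})$ contains at most one $\chi_i$. Thus $\sum_{i:\chi_i\ge1}F(T,\varepsilon_i)\lesssim F(T,\varepsilon)=\Psi(T,\Delta)$.

Let $X=\sum_{i:\chi_i\ge1}\varepsilon_iB_i$. By (4),

$$R_\Delta(T)\lesssim\Psi(T,\Delta)+X,\qquad \mathbb EX\lesssim e^{-D}\Psi(T,\Delta).$$

Taking expectations proves the first claim. Markov's inequality for $X$ proves the second. ∎

The lower bounds rest on the following lemma.

**Lemma 8.** *Let $0<\varepsilon\le2^{-8}$, and let $M,n\ge1$ be integers with $\delta_1:=8\varepsilon9^{M-1}\le1/2$. Put $\mathcal I=\delta_1^2\kappa\,b(nM)$.*

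*(a) If $17n\varepsilon^2+d\mathcal I\le(d/48)^2$, then $R^*(T,\varepsilon)\ge\varepsilon\min\{T,nM\}/17$.*

*(b) If $\lambda:=\log(n\varepsilon^2)\ge10d$, $\mathcal I\le\lambda/6$ and $T\ge nM$, then $R^*(T,\varepsilon)\ge dM\lambda/(768\varepsilon)$.*

*Proof.* Let $q=d-2\ge d/3$. Let $\mathcal C$ be a finite subset of the unit ball of $\mathbb R^q$ with pairwise distances at least 1. All noise is standard Gaussian.

*The instances.* There are $M$ stages of $n$ rounds each. After the last stage, a single arm is offered. Put

$$z_j=\tfrac12\,9^{j-M},\qquad \delta_j=4\varepsilon/z_j.$$

For hidden points $c_1,\dots,c_M\in\mathcal C$, define

$$\theta_*=\Big(\sum_l\delta_lc_l,\ \tfrac12,\ 0\Big).$$

Since $\sum_l\delta_l\le9/16$, we have $\|\theta_*\|\le1$.

In stage $j$, the offered arms are indexed by $\mathcal C$. Arm $c$ has context

$$\Big(z_jc,\ -2\alpha,\ \sqrt{1-z_j^2\|c\|^2-4\alpha^2}\Big),\qquad \alpha=z_jc^\top\sum_{l<j}\delta_lc_l+2\varepsilon\|c\|^2.$$

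This is a well-defined unit vector, because $z_j\le1/2$ and $|\alpha|\le0.3$. Its mean reward is

$$2\varepsilon\big(\|c_j\|^2-\|c-c_j\|^2\big)+4\varepsilon\sum_{l>j}9^{j-l}c^\top c_l .$$

The last term has absolute value at most $\varepsilon/2$. Hence arm $c_j$ beats every other arm by at least $\varepsilon$, and the instance has gap $\varepsilon$.

The key-term vectors are $\sqrt{d\kappa}\,e_1,\dots,\sqrt{d\kappa}\,e_d$ and $0$. They have coverage $\kappa$. To realize them by a weighted graph, write each of the first $d$ as the midpoint of two unit vectors, and add these as arms that are never offered. Attach each arm in $\mathcal C$, together with a never-offered copy with negated context, to the last key-term. All edges have weight 1.

*Information about $c_j$.* Through the end of stage $j$, the contexts do not depend on $c_j$. Given the other hidden points, each observation in this period is a known number plus $u^\top c_j$ plus noise.

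- Playing arm $c$ in stage $l\le j$ has $u=4\varepsilon9^{l-j}c$.
- A conversation has $\|u\|^2\le\delta_1^2d\kappa$. All conversations together therefore contribute at most $d\mathcal I$ to $\sum\|u\|^2$.

In both parts we draw the hidden points at random and bound the average regret from below.

(a) Let $\mathcal C$ be a maximal subset of $\{\pm q^{-1/2}\}^q$ with pairwise inner products at most $1/2$. Its pairwise distances are at least 1. By Hoeffding's inequality, a given point has inner product above $1/2$ with at most a fraction $e^{-q/8}$ of the cube. Maximality then gives $|\mathcal C|\ge e^{q/8}$. Draw the $c_l$ independently and uniformly from $\mathcal C$.

Fix a round $t$ of stage $j$. Condition on $(c_l)_{l\ne j}$ and on the agent's random seed. For any $c\in\mathbb R^q$, let $P_c$ be the law of the observations before $a_t$ is chosen, with $c$ in place of $c_j$. Then

$$\frac{dP_c}{dP_0}=\exp\big(c^\top\xi-\tfrac12c^\top\Sigma c\big),$$

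where the vector $\xi$ and the matrix $\Sigma=\sum uu^\top$ are functions of the observations. By assumption,

$$\operatorname{tr}\Sigma\le17n\varepsilon^2+d\mathcal I\le(q/16)^2.$$

Let $\bar P$ be the mixture of the $P_c$ over $c\sim\mathcal N(0,vI)$, with $v=16/q$. A Gaussian integral gives, for every $c\in\mathcal C$,

$$\frac{d\bar P}{dP_0}=\det(I+v\Sigma)^{-1/2}\max_{c'\in\mathbb R^q}\Big[e^{-\|c'\|^2/(2v)}\frac{dP_{c'}}{dP_0}\Big]\ge e^{-v\operatorname{tr}\Sigma/2-1/(2v)}\frac{dP_c}{dP_0}\ge e^{-q/16}\frac{dP_c}{dP_0}.$$

Consequently,

$$\mathbb P(a_t=c_j)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}P_c(a_t=c)\le\frac{e^{q/16}}{|\mathcal C|}\le e^{-1/16}\le\frac{16}{17}.$$

Each of the first $\min\{T,nM\}$ rounds therefore has expected regret at least $\varepsilon/17$.

(b) Let $\mathcal C=\{0,e_1,\dots,e_q\}$ and $w=\lfloor\lambda\rfloor$. Draw the $c_l$ independently, giving probability $1/(2wq)$ to each $e_i$ and the remaining probability to $0$.

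Let $N_l$ count the rounds of stage $l$ in which an arm other than $c_l$ is played. Define

$$\mu_l=\mathbb EN_l,\qquad \bar\mu_j=\sum_{l\le j}81^{l-j}\mu_l,\qquad U=\frac{q\lambda}{128\varepsilon^2}.$$

The expected regret is at least $\varepsilon\sum_l\mu_l\ge\frac\varepsilon2\sum_j\bar\mu_j$. It suffices to show that $\bar\mu_j>U$ for every $j$.

Suppose instead that $\bar\mu_j\le U$. Let $E$ be the event that $c_l=0$ in all stages $l$ with $j-w\le l<j$. Then $\mathbb P(E)\ge1/2$.

Consider the joint law of $(c_l)_{l\ne j}$ and the history through stage $j$. Let $P_0$ be this law given $E\cap\{c_j=0\}$, an event of probability at least $1/4$. Let $P_i$ be this law given $E\cap\{c_j=e_i\}$, an event of probability at least $1/(4wq)$. The points $(c_l)_{l\ne j}$ have the same distribution under all of these laws.

Under $P_0$, in each stage $l\in[j-w,j]$, nonzero arms are played $N_l$ times, and $\mathbb E_0N_l\le4\mu_l$. In each earlier stage they are played at most $n$ times. The chain rule for relative entropy gives

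$$\sum_{i=1}^q\mathrm{KL}(P_0\|P_i)=\frac12\mathbb E_0\sum\|u\|^2\le8\varepsilon^2\Big(4\bar\mu_j+\frac{n\,81^{-w}}{80}\Big)+\frac{d\mathcal I}2\le\frac{q\lambda}4+1+\frac{q\lambda}4 .$$

So some $i$ satisfies $\mathrm{KL}(P_0\|P_i)\le\lambda/2+1$.

Let $A$ be the event that arm $0$ is played fewer than $n/2$ times in stage $j$. Markov's inequality gives $P_0(A)\le8U/n$ and $P_i(A^c)\le8wqU/n$. Since $w\le\lambda$ and $q\le\lambda/10$,

$$P_0(A)+P_i(A^c)\le\frac{wq^2\lambda}8e^{-\lambda}\le\frac{\lambda^4}{800}e^{-\lambda}.$$

The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $P_0(A)+P_i(A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_i)}$. Together these imply $e^{\lambda/2}\le e\lambda^4/400$, which is false for $\lambda\ge30$. This contradiction proves (b). ∎

**Proof of Theorem 5.** Fix $\varepsilon\le2^{-8}$, write $h=h(\varepsilon)$, and let $M=\lceil h/20\rceil\le h$. Since $M-1<\lg(2/\varepsilon)/20$,

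$$\delta_1\le8\varepsilon(2/\varepsilon)^{1/6}\le1/2.$$

Let $\phi=162^{M-1}\nu$. From $b(nM)\le\beta nM$ and $M\le2^{M-1}$, we get

$$d\mathcal I\le64n\varepsilon^2\phi.$$

We have $\phi\le4\cdot2^{-0.6L}$, because $162^{M-1}\le2^{0.4L}$ and $\nu\le4\cdot2^{-L}$. (If $\nu=0$, then $\phi=0$.) We also have $\phi\le1$. This is immediate if $M=1$, and otherwise it follows from $L>20$.

*First bound.* Take $n=\lfloor(d/(432\varepsilon))^2\rfloor\ge1$. Then

$$17n\varepsilon^2+d\mathcal I\le81n\varepsilon^2\le(d/48)^2,\qquad nM\gtrsim\tau(\varepsilon).$$

Lemma 8(a) gives

$$R^*(T,\varepsilon)\gtrsim\varepsilon\min\{T,\tau(\varepsilon)\}.\tag{5}$$

*Second bound.* Let $\Lambda=\min\{L,\lg_+(T/\tau(\varepsilon))\}$, and suppose $\Lambda\ge30d$. Take $n=\lceil2^{\Lambda/2}/\varepsilon^2\rceil$. Then $\lambda\ge\Lambda/3\ge10d$, and

$$nM\le2^{1+\Lambda/2}h/\varepsilon^2\le T,\qquad \mathcal I\le171\cdot2^{-0.1\Lambda}\le1\le\lambda/6.$$

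Lemma 8(b) gives

$$R^*(T,\varepsilon)\gtrsim dh\Lambda/\varepsilon.\tag{6}$$

*Conclusion.* Note that $R^*(T,\cdot)$ is nonincreasing. First suppose $\varepsilon:=\max\{\Delta,\varepsilon_*\}\le2^{-8}$. Then $T\ge\tau(\varepsilon)$, so (5) gives the lower bound $d^2h/\varepsilon$. This is of order $F(T,\varepsilon)$ when $\Lambda<30d$. When $\Lambda\ge30d$, (6) is of order $F(T,\varepsilon)$.

Otherwise $\varepsilon_*>2^{-8}\ge\Delta$. Then $T<\tau(2^{-8})$ and $\Psi(T,\Delta)=T\varepsilon_*\le T$. Applying (5) with $\varepsilon=2^{-8}$ gives $R^*(T,\Delta)\gtrsim T$. ∎

**Proof of Theorem 6.** Only the finitely many layers with $8\varepsilon_i\ge\Delta$ contribute to $R_\Delta$. For each of them, $\log t_{i,m}/\rho_m\to\log2$ as $m\to\infty$. The radii in (3) therefore satisfy

$$\limsup_{m\to\infty}r^2\le\min\Big\{1,\frac{347}{\kappa Q}\Big\}\le\frac{348}{1+\kappa Q}.$$

Hence $\limsup_m40r^2/\varepsilon_i^2\le9\cdot10^5\,G$.

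In case (a), it follows that $J_{i,m}=0$ for all large $m$. The bound in Lemma 3 is then finite in expectation, uniformly over $T$ and over instances.

In case (b), it follows that $J_{i,m}\lesssim\log G$ for all large $m$. Moreover,

$$\sum_{m:\,t_{i,m}<T}\rho_m\le2(d+\lg T),\qquad \sum_{i:\,8\varepsilon_i\ge\Delta}2^i\le\frac{16}\Delta.$$

Lemma 3 now bounds $\mathbb ER_\Delta(T)$ by a universal multiple of $(d/\Delta)\log G\log T$, plus a term that depends on neither $T$ nor the instance.

For the lower bound in (b), take $\varepsilon=\Delta$ and

$$M=1+\lfloor\log_{81}(G/512)\rfloor\gtrsim\log G.$$

Then $\delta_1^2\le1/(8(1+\kappa Q))$, so $\delta_1\le1/2$. Choose horizons $T\to\infty$ along which $b(T)/\log T\to Q$, and let $n=\lfloor T/M\rfloor$. Then $\lambda/\log T\to1$ and $\limsup\mathcal I/\lambda\le1/8$. Lemma 8(b) applies for all large $T$ in this sequence and gives the claim. ∎

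**Proof of Theorem 7.** Since $\nu\ge1$, we have $\beta\ge1$, and hence $b(t)\ge\beta t/2$. The greedy choice satisfies $g_t\le2\min\{1,\|\tilde\theta_{b(t)}-\theta_*\|\}$. Lemma 2 gives, for every $r>0$,

$$\sum_{t\ge1}\mathbb P(g_t>2r)\le\int_0^\infty\min\big\{1,5^de^{-\kappa\beta tr^2/96}\big\}\,dt\lesssim\frac{d^2}{\nu r^2}.$$

Summing over the ranges $g_t\in[2^j\varepsilon,2^{j+1}\varepsilon)$ gives $\mathbb ER_\varepsilon(T)\lesssim d^2/(\nu\varepsilon)$ for every $\varepsilon>0$. Taking $\varepsilon=\Delta$ proves the second bound. The first follows from $R(T)\le T\varepsilon+R_\varepsilon(T)$ with $\varepsilon=d/\sqrt{\nu T}$. ∎
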